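# Randomly corrected approximate inverses nearly attain the best superlinear GMRES bound in their family

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Approximate inverse preconditioners minimize ‖I − AG‖_F over a linear family of n × n matrices G, such as a sparsity pattern. The superlinear GMRES estimate that motivates them also depends on how close AG is to being singular, which the minimization does not control. We show that one random correction inside the family repairs this. For any non-singular A and any family with a non-singular member, unrestarted GMRES in exact arithmetic then needs, with high probability, at most O(log n / log log n) times the number of steps that the estimate guarantees for the *best* member of the family. The factor is exact for this construction. Unless NP has randomized quasi-polynomial algorithms, no polynomial-time construction can reduce it to (log n)^{1−β} with β > 0. This lower bound is proved for actual worst-case iteration numbers in general real families, and for the value of the estimate in the case of sparsity patterns.

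KEY WORDS: unsymmetric linear system; GMRES; superlinear convergence; sparse approximate inverse; K-condition number; randomized preconditioning; hardness of approximation

## 1. INTRODUCTION

Suppose that a linear system

$$Ax=b \tag{1}$$

with a non-singular $n\times n$ matrix is solved by unrestarted GMRES [1] with a right preconditioner $G$. With $M=AG$, the residuals satisfy

$$\|r^k\|=\min\{\|P(M)r^0\|:\ \deg P\le k,\ P(0)=1\}. \tag{2}$$

Exact arithmetic is assumed. The matrix $G$ is to be taken from a prescribed linear space $\mathcal G$, for instance a sparsity pattern [2–4] or the circulants [5]. The usual choice minimizes

$$\gamma(M)=\|I-M\|_F^2$$

over $\mathcal M=A\mathcal G$, which is a linear least squares problem.

Kaporin [6] sought to justify this choice in the realistic case $\gamma\gg1$. For a diagonalizable $M$ with eigenvector condition number $\kappa$ and eigenvalues of modulus at least $\delta\in(0,1]$, he proved

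$$\|r^k\|/\|r^0\|\le\kappa\,(\mathrm e/\delta)^{\gamma}\,(6.924\,\gamma/k)^{k/2}. \tag{3}$$

He showed that the resulting iteration number has the correct order in $\gamma$ and $\delta$. He also pointed out what is missing [6, Section 4.1]: minimizing $\gamma$ gives no control of $\delta$. Indeed, the minimizer may be singular although $\mathcal G$ contains an excellent preconditioner. There are also patterns with $\min\gamma=1$ in which every preconditioner is useless (Section 5). The natural question is therefore a relative one. *If the family contains a preconditioner for which the superlinear estimate is good, can a comparable one be found?*

We answer this question and determine, almost exactly, what "comparable" can mean. Let $k^*_\varepsilon$ be the least iteration number for the tolerance $\varepsilon$ that a strengthened form of (3) guarantees for any member of the family. The results are as follows.

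* Add to the least squares solution a random element of $\mathcal M$, so small that $\gamma$ is at most doubled. With probability at least $1-1/n$, GMRES then needs at most $\max\{2k^*_\varepsilon,\ O(\log n/\log\log n)\,k^*_{1/2}\}$ steps, for all right-hand sides and all $\varepsilon\le1/2$ (Theorem 1). No spectral information is used.
* The same correction, applied to a convex variant of the least squares problem, also competes with preconditioners for which $I-M$ has an additional term of spectral norm at most $1/4$. The factor is then $O(\log n)$ (Theorem 2).
* Unless NP has randomized quasi-polynomial algorithms, the factor in Theorem 1 cannot be lowered to $(\log n)^{1-\beta}$ in polynomial time. For general real families this concerns actual worst-case iteration numbers, and for sparsity patterns it concerns the estimate (Theorems 3–5).

The comparison is always with the best *estimate* in the family. Some member may converge faster for reasons that the estimate does not detect.

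For general unsymmetric matrices, the guarantees for Frobenius norm preconditioners known to us establish non-singularity under conditions of the type $\|I-AG\|<1$; see References [3, 4, 7]. More is available for positive definite matrices. There the K-condition number can be minimized explicitly over triangular factors [8], and the spectral condition number can be nearly minimized over structured families by semidefinite programming [9]. Determinants enter Kaporin's later GMRES estimates [10], and spectral objectives for factored approximate inverses are studied in Reference [11].

Our problem amounts to maximizing a determinant near the identity, and it is not convex. General methods for determinant maximization [12, 13] lose factors $\mathrm e^{O(n)}$ or $n^{O(n)}$, which would give nothing beyond termination in $n$ steps.

Several tools are borrowed. The residual estimate of Section 2.1 is a form of Moret's bound [14]. Random substitution is the standard way to find a non-singular matrix in a linear space [15]. Our quantitative version uses a Cartan-type lemma and restriction to lines, as is customary for sublevel sets of analytic functions [16]. The lower bounds use Valiant's representation of path sums by determinants [17], the label cover problem, which was applied to volume maximization in Reference [18], and the interaction of a small eigenvalue with a thin cluster, found in Reference [6].

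Section 2 contains the upper bounds and Section 3 the lower bounds. Section 4 describes the construction for sparse approximate inverses, and Section 5 gives two examples. Two auxiliary lemmas are proved in the Appendix. The letters $c$ and $C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or spectral norm.

## 2. CONVERGENCE AFTER A RANDOM CORRECTION

### 2.1. The conditioning measure

Let $\sigma_i(M)$ be the singular values of $M$, and put $h(\sigma)=(\sigma^2-1)/2-\log\sigma\ge0$. Define

$$\omega(M)=\sum_i h(\sigma_i(M))=\tfrac12(\|M\|_F^2-n)-\log|\det M|. \tag{4}$$

When $\|M\|_F^2=n$, this is half the logarithm of the K-condition number of $M^HM$. The regularized determinant $\det_2M=\det M\cdot\exp\operatorname{trace}(I-M)$ is an entire function of $M$, and (4) gives

$$|{\det}_2M|=\exp\big(\gamma(M)/2-\omega(M)\big). \tag{5}$$

**Proposition 1**
For every non-singular $M$ and every $k\ge1$,

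$$\|r^k\|/\|r^0\|\le \mathrm e^{\omega(M)}\big(\mathrm e\,\gamma(M)/k\big)^{k/2}. \tag{6}$$

If all eigenvalues of $M$ have modulus at least $\delta\in(0,1]$, then $\omega(M)\le\gamma(M)\log(\mathrm e/\delta)$.

*Proof*
We may assume $r^k\ne0$. Let $v_1,\dots,v_{k+1}$ be the Arnoldi vectors, and put $\beta_j=|v_{j+1}^HMv_j|\le\|(I-M)v_j\|$. The volume spanned by $v_1,Mv_1,\dots,Mv_k$ is $\beta_1\cdots\beta_k$. Computing it as base times height, we obtain

$$\frac{\|r^k\|}{\|r^0\|}=\frac{\beta_1\cdots\beta_k}{\operatorname{vol}(Mv_1,\dots,Mv_k)}. \tag{7}$$

Since $\sum\beta_j^2\le\gamma$, the numerator is at most $(\gamma/k)^{k/2}$. The denominator is at least the product of the $k$ smallest singular values of $M$. That product is at least $\mathrm e^{-\omega-k/2}$, because $-\log\sigma\le h(\sigma)+1/2$. This proves (6).

Next, write $t-1-\log t=(1-t)^2\psi(t)$, where $\psi(t)=\int_0^1u(1-u+ut)^{-1}du$. We have $\psi(1)=1/2$ and $0\le-t\psi'(t)\le1$. Hence $\psi(t)\le1/2+\log(1/\delta)$ for $t\ge\delta$. By (5) and Schur's inequality $\sum|1-\lambda_i|^2\le\gamma$ for the eigenvalues,

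$$\omega=\frac\gamma2+\sum_i(\operatorname{Re}\lambda_i-1-\log|\lambda_i|)\le\frac\gamma2+\sum_i(1-|\lambda_i|)^2\psi(|\lambda_i|)\le\gamma\log\frac{\mathrm e}\delta.\qquad\square$$

For $0<\varepsilon\le1/2$, let $k_\varepsilon(M)$ be the least positive integer $k$ for which the right-hand side of (6) is at most $\varepsilon$. For singular $M$ put $k_\varepsilon(M)=\infty$. Note that $k_\varepsilon(M)>\mathrm e\gamma(M)$. Our benchmark is

$$k^*_\varepsilon=\min_{M\in\mathcal M}k_\varepsilon(M).$$

By Proposition 1, it does not exceed the iteration number obtained from (3) for any member of the family, even with $\kappa$ replaced by 1.

### 2.2. The iteration number bound

From now on, $\mathcal M$ is any real-linear space of real or complex $n\times n$ matrices that contains a non-singular matrix. It carries the inner product $\operatorname{Re}\operatorname{trace}(X^HY)$, and $N\le2n^2$ is its real dimension. Let $M_0$ be the orthogonal projection of $I$ onto $\mathcal M$, and put $\gamma_0=\gamma(M_0)$. Then

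$$\gamma(X)=\gamma_0+\|X-M_0\|_F^2,\qquad X\in\mathcal M. \tag{8}$$

**Theorem 1**
Let $0<\theta\le1$ and $0<p<1$. Let $Z$ be uniformly distributed in the unit ball of $\mathcal M$, and set

$$M=M_0+\theta\sqrt{\gamma_0}\,Z,\qquad L=\frac{16N}{\theta p}. \tag{9}$$

Then $\gamma(M)\le(1+\theta^2)\gamma_0$. With probability at least $1-p$, the matrix $M$ is non-singular and

$$k_\varepsilon(M)\le\max\Big\{2k^*_\varepsilon,\ 650\,\frac{\log L}{\log\log L}\,k^*_{1/2}\Big\}\quad\text{for all }0<\varepsilon\le\tfrac12. \tag{10}$$

In particular, GMRES reduces every initial residual by the factor $\varepsilon$ within this number of steps.

*Proof*
The first assertion follows from (8), and the case $\gamma_0=0$ is trivial. Otherwise let $M_*$ attain $k_*=k^*_{1/2}$, and put

$$\gamma_*=\gamma(M_*),\qquad R=\sqrt{k_*/\gamma_*}>\sqrt{\mathrm e}.$$

The definition of $k_*$ gives

$$\omega(M_*)\le k_*\log R-k_*/2. \tag{11}$$

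Fix any $M$ in the ball described by (9), and join it to $M_*$ by the complex line

$$M(z)=M_*+z(M-M_*).$$

By (8), $\|M-M_*\|_F\le2\sqrt{\gamma_*}$. For $|z|\le R$ we therefore have $\gamma(M(z))\le(1+2R)^2\gamma_*\le9k_*$. Consider

$$f(z)=\mathrm e^{-9k_*/2}\,{\det}_2M(z).$$

It follows from (5) that

$$0\le\omega(M(z))\le-\log|f(z)|,\qquad|z|\le R.$$

From (5) and (11) we also get

$$-\log|f(0)|\le4k_*+k_*\log R\le9k_*\log R.$$

Apply Lemma A1 with $H=9k_*\log R$, $q=p/2$ and the interval $[1-\tau,1]$, where

$$\tau=\frac{\theta p}{4N}\sqrt{\gamma_0/\gamma_*}.$$

For all $z$ in this interval except a fraction $p/2$,

$$\omega(M(z))\le153k_*\log R+27k_*\log\frac{64}{p^2\tau}\le81k_*\log\frac{Lk_*}{\gamma_0}.$$

The last step uses $64/(p^2\tau)\le L^3\sqrt{\gamma_*/\gamma_0}$. The bound does not depend on the point $M$ that was fixed. Since $\theta\sqrt{\gamma_0}+\|M_*-M_0\|_F\le2\sqrt{\gamma_*}$, Lemma A2 applies with this $\tau$. Thus, with probability at least $1-p$,

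$$\omega(M)\le81k_*\log(Lk_*/\gamma_0). \tag{12}$$

Assume (12), and put $D(k)=(k/4)\log(k/(2\mathrm e\gamma_0))$. As $\gamma(M)\le2\gamma_0$, we have $k_\varepsilon(M)\le k$ whenever $D(k)\ge\log(1/\varepsilon)$ and $D(k)\ge\omega(M)$.

The first condition holds for $k\ge2k_\varepsilon^*$, because every member of $\mathcal M$ has $\gamma\ge\gamma_0$ and $\omega\ge0$. For the second, put $\mu=\log L/\log\log L$. Then $\mu\ge\mathrm e$ and $\mu\log\mu\ge\frac12\log L$. For $k\ge648\mu k_*$,

$$D(k)\ge162\mu k_*\big(\log\mu+\log(k_*/\gamma_0)\big)\ge81k_*\log(Lk_*/\gamma_0).$$

Rounding up gives (10). □

*Remark 1*
The determinant has degree $n$, but near the identity it behaves along these lines like a polynomial of degree $O(k_*)$. This is why the dimension enters only through a logarithm. The size of the correction enters in the same way, so that $\theta=n^{-10}$ gives the same order in (10) as $\theta=1$. The constant 650 has not been optimized.

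### 2.3. Clusters of fixed radius

A good preconditioner may have a large $\gamma$ merely because $I-M$ has many small singular values. To discount these, put

$$\tilde\gamma(M)=\min\{\|E\|_F^2:\ I-M=B+E,\ \|B\|\le\tfrac14\},\qquad\tilde\omega(M)=\sum_i\log^+\frac1{2\sigma_i(M)}.$$

The function $\tilde\gamma$ is a squared distance to a convex set. It is therefore convex with a Lipschitz gradient, which is obtained from one singular value decomposition.

**Theorem 2**
Let $\Gamma=\inf_{\mathcal M}(1+\tilde\gamma+\tilde\omega)$, and let $\tilde M_0\in\mathcal M$ minimize $\tilde\gamma$ up to an additive error 1. Put $M=\tilde M_0+Z$, with $Z$ and $p$ as in Theorem 1. With probability at least $1-p$, GMRES reduces every initial residual by any factor $\varepsilon\le1/2$ within

$$C\big(\Gamma\log(2n/p)+\log(1/\varepsilon)\big)$$

steps.

*Proof*
The matrix $M$ is almost surely non-singular, so we may assume $\Gamma\le n$. In (7) we have $\beta_j\le1/4+\|Ev_j\|$, and the denominator is at least $2^{-k}\mathrm e^{-\tilde\omega(M)}$. Hence

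$$\|r^k\|/\|r^0\|\le\mathrm e^{\tilde\omega(M)}(3/4)^k\qquad\text{for }k\ge64\tilde\gamma(M).$$

Since $\tilde\gamma(M)\le4\Gamma$, it remains to bound $\tilde\omega(M)$.

Let $X=I-B-E$ be non-singular, with $\|B\|\le1/4$, and let $X'=I-(I-B)^{-1}E$. The ratios $\sigma_i(X)/\sigma_i(X')$ lie in $[3/4,5/4]$. For $a$ in this interval,

$$\big|h(\sigma)-\log^+(1/(2a\sigma))\big|\le C(\sigma-1)^2,$$

as one sees by treating $\sigma\ge2/3$ and $\sigma<2/3$ separately. Mirsky's inequality [19] gives $\sum(\sigma_i(X')-1)^2\le\gamma(X')$, and so

$$|\tilde\omega(X)-\omega(X')|\le C\|E\|_F^2. \tag{13}$$

Choose $M_*=I-B_*-E_*\in\mathcal M$ with $\|B_*\|\le1/4$ and $\|E_*\|_F^2+\tilde\omega(M_*)\le2\Gamma$. Fix $M$ in the unit ball about $\tilde M_0$, and write $M=I-B-E$ with $\|B\|\le1/4$ and $\|E\|_F^2\le4\Gamma$. Put

$$B(z)=(1-z)B_*+zB,\qquad E(z)=(1-z)E_*+zE.$$

For $|z|\le5/4$ we have $\|B(z)\|\le7/8$. Thus $X'(z)=I-(I-B(z))^{-1}E(z)$ is analytic on this disc, and $\gamma(X'(z))\le2C_1\Gamma$ there for an absolute constant $C_1$.

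By (5) and (13), the function $f(z)=\mathrm e^{-C_1\Gamma}\det_2X'(z)$ satisfies the assumptions of Lemma A1 with $R=5/4$ and $H=C\Gamma$. For $0\le z\le1$ we have $\|B(z)\|\le1/4$, so (13) also gives

$$\tilde\omega\big(M_*+z(M-M_*)\big)\le C\Gamma-\log|f(z)|.$$

Finally, $\|M_*-\tilde M_0\|_F\le C\sqrt n$, so Lemma A2 allows $\tau=cp\,n^{-5/2}$. The two lemmas yield $\tilde\omega(M)\le C\Gamma\log(2n/p)$ with probability at least $1-p$. □

*Remark 2*
Suppose that some unknown member of the family has the form $M_*=I-B-E$ with $\|B\|\le1/4$ and $\operatorname{rank}E\le r$. Then $\Gamma\le1+r\|E\|^2+r\log^+\|M_*^{-1}\|$.

## 3. ON OPTIMALITY OF THE LOGARITHMIC FACTOR

A *label cover instance* consists of disjoint sets $U,V$ of variables, an alphabet $\Sigma$, and $m$ constraints. The $i$th constraint names variables $u(i)\in U$ and $v(i)\in V$ and a set $R_i\subset\Sigma\times\Sigma$ of admissible pairs of labels. The *value* of the instance is the largest fraction of constraints satisfied by one labelling.

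Given vectors $x_w\in\mathbf C^\Sigma$ for $w\in U\cup V$, put

$$p_i(x)=\sum_{(a,b)\in R_i}\frac{|x_{u(i),a}|^2\,|x_{v(i),b}|^2}{\|x_{u(i)}\|^2\,\|x_{v(i)}\|^2},\qquad\operatorname{val}(x)=\frac1m\sum_ip_i(x),$$

with $p_i=0$ if the denominator vanishes. Choosing the labels independently with probabilities $|x_{w,a}|^2/\|x_w\|^2$ shows that $\operatorname{val}(x)$ is at most the value of the instance.

In this section, $s>0$ is a rational number below a sufficiently small absolute constant, and

$$\Lambda(s)=\frac{\log(1/s)}{\log\log(1/s)}.$$

By repeating all constraints equally often, we arrange that each variable $w$ occurs in $d_w\ge2/s$ constraints. Both constructions below take time polynomial in $1/s$ and the size of the instance.

### 3.1. General linear families

**Theorem 3**
One can construct a space $\mathcal M$ of real matrices, given by a rational basis, with the following properties.

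(a) If the instance has value 1, then $k^*_{1/2}\le70m$.

(b) Suppose that, for some $M\in\mathcal M$, GMRES halves the norm of every real initial residual within $cm\Lambda(s)$ steps. Then specified entries of $M$ form vectors $x$ with $\operatorname{val}(x)>s$.

*Proof*
The real parameters of the family are a scalar $t$, vectors $x_w\in\mathbf R^\Sigma$, and matrices $Z_i$ whose $(b,a)$ entry may be non-zero only if $(a,b)\in R_i$. Let $\ell$ be the least perfect square not below $\log(1/s)$, and put $\rho=\ell^{-1/2}$. The members of $\mathcal M$ are $M=M_1\oplus M_2\oplus M_3$, with the following blocks.

The first block is $M_1=t(I-\rho J)$, where $J$ is the nilpotent down-shift of order $m\ell$.

The second block acts on an orthogonal sum of $3m$ layers arranged in a cycle. Their dimensions are $1,|\Sigma|,|\Sigma|$, repeated $m$ times. Let $T$ map each layer to the next by the successive matrices

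$$x_{u(1)},\ Z_1,\ x_{v(1)}^T,\ \dots,\ x_{u(m)},\ Z_m,\ x_{v(m)}^T.$$

Put $M_2=t\operatorname{diag}(0,I)+T$, where the zero belongs to the first layer. For $t=1$, elimination of the other layers shows that the characteristic polynomial of $M_2$ is a power of $\lambda-1$ times

$$\lambda(\lambda-1)^{3m-1}-F,\qquad F=\prod_ix_{v(i)}^TZ_ix_{u(i)}. \tag{14}$$

For the third block, list $x_{u(1)},Z_1,x_{v(1)},\dots$ as column vectors $y_1,\dots,y_{3m}$, each $Z_i$ being written as one long column. Let $T'$ be the nilpotent matrix that maps the consecutive layers of a chain by

$$y_1,\ y_1^T,\ y_2,\ y_2^T,\ \dots,\ y_{3m},\ y_{3m}^T,$$

this sequence being repeated $\ell+1$ times. Put $M_3=tI-\rho T'$.

(a) Take $t=1$, and let $x_w$ and $Z_i$ be the indicators of a satisfying labelling. Then $F=1$, so $|\det M|=1$. Counting entries gives $\gamma(M)\le17m$ and $\omega(M)\le8m$. These values imply $k_{1/2}(M)\le70m$.

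(b) If $t=0$, then $M_1=0$ and GMRES can stagnate forever. Neither (2) nor $\operatorname{val}(x)$ changes when $M$ is scaled, so we take $t=1$. Assume that $\operatorname{val}(x)\le s$. We exhibit an initial residual that is not halved by any polynomial

$$P(\lambda)=\sum_{j=0}^dc_j(1-\lambda)^j,\qquad\sum_jc_j=1,\qquad d\le cm\Lambda(s)<m\ell.$$

Let $g$ be the geometric mean of the norms $\|y_j\|$.

*Case $g\ge2/\rho$.* There is a cyclic shift of the sequence $(\|y_j\|)$ in whose periodic continuation the product of the first $j$ terms is at least $g^j$ for all $j$. It suffices to start just after a minimum of the partial sums of $\log(\|y_j\|/g)$.

Let $r^0$ be the unit vector of the corresponding one-dimensional layer in the first period of the chain. The vectors $(T')^jr^0$ lie in different layers. Since the $y_j$ are real, $y_j^Ty_j=\|y_j\|^2$, and therefore $\|(T')^jr^0\|\ge g^j$ for $j\le6m\ell$. By the Cauchy–Schwarz inequality,

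$$\|P(M_3)r^0\|^2\ge\sum_j4^j|c_j|^2\ge3/4.$$

*Case $g<2/\rho$.* The Cauchy–Schwarz inequality gives

$$|x_{v(i)}^TZ_ix_{u(i)}|\le\|x_{v(i)}\|\,\|Z_i\|_F\,\|x_{u(i)}\|\sqrt{p_i}.$$

As $\prod p_i\le s^m$, we obtain, for small $s$,

$$8^m|F|\le(64\,\ell^{3/2}\sqrt s)^m\le s^{m/4}\le1/2.$$

At the points $\pm s^{m/4}$, the function $\lambda(\lambda-1)^{3m-1}$ has opposite signs and modulus at least $|F|$. By (14), $M_2$ has a real eigenvalue $\lambda$ with $|\lambda|\le s^{m/4}$.

Let $r^0$ be the sum of a real unit eigenvector for $\lambda$ and the first coordinate vector of the first block. If $\|P(M)r^0\|\le\|r^0\|/2$, then

$$|P(\lambda)|^2+\sum_j\rho^{2j}|c_j|^2\le1/2.$$

Consequently $|c_j|\le\rho^{-j}$, and

$$\tfrac14\le|P(\lambda)-1|\le|\lambda|\sum_{j\le d}j(2/\rho)^j\le s^{m/4}(8\sqrt\ell)^d.$$

This is impossible for $d\le cm\Lambda(s)$ if $c$ is small enough. □

### 3.2. Sparsity patterns

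The preceding family uses one parameter in many entries. A sparsity pattern does not permit this, since the columns of $G$ vary independently. We shall use the Frobenius norm itself to force approximate equality of the required entries.

**Theorem 4**
One can construct a rational matrix $A$, with condition number polynomial in $n/s$, and a sparsity pattern with the following properties.

(a) If the instance has value 1, then $k_{1/2}(AG)\le70m$ for some real $G$ with this pattern.

(b) If the value is at most $s$, then $k_{1/2}(AG)\ge cm\Lambda(s)$ for every real or complex $G$ with this pattern.

*Proof*
*Construction.* Choose $l$ with $m\le2^l<2m$, distinct elements $t_1,\dots,t_m$ of the field $\mathbf F_{2^l}$, and put $Q=4^l$. Define characters of $\mathbf F_2^{2l}$ by

$$\chi_i(g)=(-1)^{g\cdot(t_i,t_i^3)}.$$

For $i\ne j$, the sums $t_i+t_j$ and $t_i^3+t_j^3$ determine $t_it_j$, and hence $\{i,j\}$. Thus the products $\chi_i\chi_j$ over unordered pairs are distinct non-trivial characters.

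Introduce five coordinate spaces with the following basis vectors:

$$H_0:\ [i],\qquad H_1:\ [u,a,g],\qquad H_2:\ [i,a],\qquad H_3:\ [v,b,g],\qquad H_4:\ [i,b]'.$$

Here $i\le m$, $u\in U$, $v\in V$, $a,b\in\Sigma$ and $g\in\mathbf F_2^{2l}$. Define the *special vectors*

$$\varphi_{i,a}=Q^{-1/2}\sum_g\chi_i(g)\,[u(i),a,g]\in H_1,\qquad\alpha_{u,a,g}=\sum_{i:\,u(i)=u}\chi_i(g)\,[i,a]\in H_2.$$

Define $\varphi'_{i,b}\in H_3$ and $\alpha'_{v,b,g}\in H_4$ in the same way, with $v$ in place of $u$. The vectors $\varphi$ and $\varphi'$ are orthonormal.

For each special vector $o\in H_{j+1}$ in this list, add a new coordinate $f_o$. These coordinates span a space $F_j$, $0\le j\le3$. Let $n$ be the total dimension and $\eta=s/(15n^3)$. Let $A$ be the identity on $H_0,\dots,H_4$, and put

$$Af_o=o+\eta f_o.$$

The norms of $A$ and $A^{-1}$ are polynomial in $n/s$. The pattern of $G$ is given by the following table.

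| Column | Permitted rows |
|---|---|
| $[i]$ | $f_o$ with $o=\varphi_{i,a}$, $a\in\Sigma$ |
| $[u,a,g]$ | the diagonal, and $f_o$ with $o=\alpha_{u,a,g}$ |
| $[i,a]$ | the diagonal, and $f_o$ with $o=\varphi'_{i,b}$, $(a,b)\in R_i$ |
| $[v,b,g]$ | the diagonal, and $f_o$ with $o=\alpha'_{v,b,g}$ |
| $[i,b]'$ | the diagonal, and $[i]$ |
| $f_o$ | the diagonal, and the support of $o$ |

The special vectors available to one column in $H_j$ are orthogonal and have norm at least 1. Hence, in such a column of $M=AG$, the component in $F_j$ is at most $\eta$ times as long as the component in $H_{j+1}$.

*Proof of (a).* Let $a_u,b_v$ be a satisfying labelling. Give $G$ the diagonal entries 1 on $H_1,\dots,H_4$, and choose its columns $f_o$ so that $Mf_o=f_o$. Among the other permitted entries, use only those that agree with the labelling. Give them the value $Q^{-1/2}$ in the columns of $H_1$ and $H_3$, and the value 1 elsewhere.

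The block of $M$ on $H_0\oplus\dots\oplus H_4$ is then $\operatorname{diag}(0,I)$ plus the partial isometry

$$[i]\to\varphi_{i,a_{u(i)}}\to[i,a_{u(i)}]\to\varphi'_{i,b_{v(i)}}\to[i,b_{v(i)}]'\to[i],\qquad i=1,\dots,m.$$

The whole matrix is block triangular, and $|\det M|=1$. Moreover, $\gamma(M)\le7m$ and $\omega(M)\le3m$, which proves (a).

*Proof of (b).* Let $M=AG$ be non-singular, and put $\gamma=\gamma(M)$. The diagonal of $M$ vanishes on $H_0$, so $\gamma\ge m$. Let $\hat M$ be obtained by normalizing the columns of $M$. We claim that

$$|\det\hat M|\le\big(32\sqrt s\,(\gamma/m)^2\big)^m. \tag{15}$$

The off-diagonal part of the $j$th column of $\hat M$ has norm equal to the distance from the coordinate vector $e_j$ to the span of $Me_j$. The squared Frobenius norm of the off-diagonal part of $\hat M$ is therefore at most $\gamma$.

The determinant is affine in each diagonal entry. By the maximum principle, we may replace the diagonal entries outside $H_0$ by numbers of modulus 1 without decreasing its modulus. We then divide these columns by their diagonal entries.

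Deleting $H_0$ leaves a unit triangular matrix, in the order $F_0,H_1,F_1,\dots,F_3,H_4$. Up to sign, the Schur complement on $H_0$ is

$$\tilde S=X_4\tilde X_3\tilde X_2\tilde X_1\tilde X_0.$$

Here $X_j$ is the block from $H_j$ to $H_{j+1}$, with $H_5=H_0$, and $X_j-\tilde X_j$ is the product of the two blocks passing through $F_j$. We have $\|X_j\|\le\sqrt n$ and $\|X_j-\tilde X_j\|\le\eta n$. Hence $S=X_4X_3X_2X_1X_0$ satisfies

$$\|\tilde S-S\|\le15\eta n^3=s. \tag{16}$$

Let $\Phi$ and $\Phi'$ be the isometries with columns $\varphi_{i,a}$ and $\varphi'_{i,b}$. The pattern gives

$$X_0=\Phi Y,\qquad X_2=\Phi'Z,\qquad X_4=W,$$

where $Y,Z,W$ are block diagonal with one block for each constraint. These blocks are a column $y_i$ of norm at most 1, a matrix $Z_i$ supported on the pairs in $R_i$, and a row $w_i$.

Write the column $[u,a,g]$ of $X_1$ as $\xi_{u,a}(g)\,\alpha_{u,a,g}/\sqrt{d_u}$, so that $\|X_1\|_F^2=\sum\|\xi_{u,a}\|^2$. Let $\hat\xi(\chi)=Q^{-1/2}\sum_g\xi(g)\chi(g)$. The only non-zero entries of $X_1\Phi$ are

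$$(X_1\Phi)_{(i,a),(j,a)}=d_u^{-1/2}\,\hat\xi_{u,a}(\chi_i\chi_j),\qquad u(i)=u(j)=u.$$

The diagonal entry $x_{u,a}=d_u^{-1/2}\hat\xi_{u,a}(1)$ is *the same for all constraints containing $u$*. Off the diagonal, each Fourier coefficient occurs at most twice. Parseval's identity and $d_u\ge2/s$ give

$$X_1\Phi=D+O,\qquad D=\operatorname{diag}(x_{u(i),a}),\qquad\|D\|_F^2\le\gamma,\qquad\|O\|_F^2\le s\gamma.$$

Likewise $X_3\Phi'=D'+O'$, with $D'=\operatorname{diag}(x_{v(i),b})$ and the same bounds. Thus

$$\tilde S=WD'ZDY+WO'Z(X_1\Phi)Y+WD'ZOY+(\tilde S-S). \tag{17}$$

Put $\nu(X)=\sum_i\sigma_i(X)^{2/5}$. Rotfel'd's inequality states that $\nu$ is subadditive. Horn's product inequality, together with Hölder's inequality, gives $\nu(B_1\cdots B_5)\le\prod_j\|B_j\|_F^{2/5}$; see Reference [19] for both facts.

We show that $\nu\le(sm\gamma^4)^{1/5}$ for each of the four terms in (17). For the second and third, this follows from the product inequality and $\|Y\|_F^2\le m$. For the fourth, it follows from (16) and $\gamma\ge m$. The first term is diagonal, and its $i$th entry has modulus at most

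$$\|w_i\|\,\|x_{v(i)}\|\,\|Z_i\|_F\,\|x_{u(i)}\|\,\sqrt{p_i(x)}.$$

For each of the first four factors, the sum of squares over $i$ is at most $\gamma$. Also $\sum p_i(x)\le sm$, because the value of the instance is at most $s$. Hölder's inequality gives the required bound.

It follows that

$$|\det\tilde S|^{2/(5m)}\le\nu(\tilde S)/m\le4\big(s(\gamma/m)^4\big)^{1/5},$$

which proves (15).

Finally, (4) gives $\omega(M)=\sum_jh(\|Me_j\|)-\log|\det\hat M|\ge-\log|\det\hat M|$. Put $y=k_{1/2}(M)/m$, so that $y>\gamma/m\ge1$. The definition of $k_{1/2}$ and (15) imply

$$(y/2+2)\log y\ge\tfrac12\log(1/s)-\log32.$$

Hence $y\ge c\Lambda(s)$. □

### 3.3. Consequences for polynomial-time constructions

We use the following consequence of the PCP theorem [20] and the parallel repetition theorem [21]. For each integer $r\ge1$, a 3-SAT formula of size $q$ can be converted in time $q^{O(r)}$ into a label cover instance. Its value is 1 if the formula is satisfiable, and at most $2^{-r}$ otherwise.

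**Theorem 5**
Let $a(n)$ be non-decreasing. Suppose that a randomized polynomial-time algorithm solves one of the following problems with probability at least $1/2$ whenever $k^*_{1/2}<\infty$.

(i) Given a rational basis of a real family $\mathcal M$, find a member for which GMRES halves every real initial residual within $a(n)k^*_{1/2}$ steps.

(ii) Given a non-singular rational $A$ and a sparsity pattern, find a real $G$ with this pattern such that $k_{1/2}(AG)\le a(n)k^*_{1/2}$.

If $a(n)=O(1)$, then NP = RP. If $a(n)=O((\log n)^{1-\beta})$ for some $\beta>0$, then every problem in NP has a randomized quasi-polynomial algorithm.

*Proof*
Convert a formula into a label cover instance, set $s=2^{-r}$, and apply Theorem 3 or Theorem 4. The resulting order is $n\le q^{O(r)}$. Choose $r$ so that

$$70\,a(n)<c\Lambda(s).$$

For bounded $a$, a constant $r$ suffices. In the second case, take $r=\lceil(\log q)^K\rceil$ with $K>(K+1)(1-\beta)$; the inequality then holds for large $q$.

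Run the algorithm. In case (i), accept if its output has $\operatorname{val}(x)>s$. In case (ii), accept if the output has the prescribed pattern, is non-singular, and violates (15). After squaring (15), both tests are comparisons of rational numbers.

An unsatisfiable formula is never accepted. A satisfiable formula is accepted whenever the algorithm succeeds. This follows from Theorem 3(b) in case (i), and from the last paragraph of the proof of Theorem 4 in case (ii). □

*Remark 3*
The projection games conjecture [22] asserts that label cover stays NP-hard when $s$ is a fixed negative power of the instance size. Under that hypothesis, the same proof excludes $a(n)=o(\log n/\log\log n)$ unless NP = RP. The order of the factor in Theorem 1 is then exactly optimal.

## 4. APPLICATION TO SPARSE APPROXIMATE INVERSES

Let $J_j$ be the set of permitted rows in the $j$th column of $G$. The standard construction [3] computes thin QR factorizations $A(:,J_j)=Q_jR_j$ and takes $R_j^{-1}Q_j^He_j$ as the non-zero part of that column. The columns of the matrices $Q_j$ supply an orthonormal basis of $\mathcal M$. The preconditioner (9) is therefore given by

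$$g_j=R_j^{-1}\big(Q_j^He_j+\theta\sqrt{\gamma_0}\,\xi_j\big),\qquad\gamma_0=\sum_j\big(1-\|Q_j^He_j\|^2\big),$$

where $(\xi_1,\dots,\xi_n)$ is uniform in the unit ball of real dimension $N$.

Such a vector is a normalized Gaussian vector multiplied by $u^{1/N}$, with $u$ uniform in $[0,1]$. The additional work is $O(N)$ operations, including two global sums. The pattern, the factorizations and the cost of an iteration are unchanged. If the pattern is found adaptively, Theorem 1 applies to the final pattern.

Estimate (12) controls a product of singular values. It does not assert that $\delta$ is close to its best possible value, and we make no claim about rounding errors.

## 5. TWO EXAMPLES

*Example 1: no bound in terms of $\gamma_0$ alone is possible.*
Let $A$ be the cyclic shift, $Ae_j=e_{j+1}$ with $e_{n+1}=e_1$, and let $G$ be upper bidiagonal. Then

$$Me_j=a_je_j+b_je_{j+1},$$

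where $a_1=0$ and all other coefficients are free. The matrix $A$ is orthogonal and $\gamma_0=1$. For $r^0=e_1$, however, the vectors $M^jr^0$ with $1\le j<n$ are orthogonal to $r^0$. GMRES thus stagnates for $n-1$ steps with every preconditioner in the pattern.

*Example 2: the factor in Theorem 1 is attained by actual iteration numbers.*
Let $K=\lceil\log n\rceil$ and $\rho=K^{-1/2}$, and let $J$ be the nilpotent down-shift of order $K$. Consider real diagonal preconditioners for

$$A=\begin{bmatrix}0&1\\1&0\end{bmatrix}\oplus(I-\rho J)\oplus I_{n-K-2}.$$

The choice $G=I$ gives $\gamma\le5$ and $\omega\le1/2$, so $k^*_{1/2}=O(1)$. The least squares solution has $\gamma_0\le3$, but its first two diagonal entries vanish. Without the correction, GMRES can therefore stagnate forever.

Each coordinate of $Z$ has second moment at most $1/n$. With probability $1-o(1)$, the correction (9) changes each of the first $K+2$ entries of $G$ by at most $n^{-1/3}$. For large $n$, the first block $M_1$ then has norm at most $n^{-1/3}$. The second block $M_2$ is bidiagonal, with diagonal entries $g_j\in[1/2,2]$ and subdiagonal entries $-\rho g_j$.

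Take $r^0=e_1\oplus e_1\oplus0$, and suppose that a polynomial $P$ of degree $d<K$ with $P(0)=1$ halves this residual. The $(j+1)$th coordinate of $P(M_2)e_1$ is the divided difference $P[g_1,\dots,g_{j+1}]$ times $\prod_{i\le j}(-\rho g_i)$. That divided difference therefore has modulus at most $(2/\rho)^j$. By Newton's formula, the moduli of the coefficients of $P$ sum to at most $2(6/\rho)^d$. Hence

$$2^{-1/2}\ge\|P(M_1)e_1\|\ge1-2n^{-1/3}(6/\rho)^d.$$

It follows that GMRES needs at least $c\log n/\log\log n$ steps.

## 6. CONCLUSION

For unrestarted GMRES in exact arithmetic, we have shown that:

(a) a randomly corrected Frobenius norm minimizer attains, with high probability, the best superlinear iteration bound in its linear family up to a factor $O(\log n/\log\log n)$, at almost no extra cost;

(b) a convex variant does the same for clusters of radius $1/4$ with outliers, up to a factor $O(\log n)$;

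(c) unless NP has randomized quasi-polynomial algorithms, the factor in (a) cannot be lowered to $(\log n)^{1-\beta}$ in polynomial time.

For sparsity patterns, (c) is proved for the bound only. Whether it also holds there for actual iteration numbers, as it does in general real families, remains open.

## APPENDIX A

The first lemma is a variant of Cartan's estimate, in the form needed above.

**Lemma A1**
Let $R\ge5/4$, and let $f$ be analytic on $|z|\le R$, with $|f|\le1$ and $|f(0)|\ge\mathrm e^{-H}$. Let $0<q<1$, and let $\mathcal I\subset[0,1]$ be an interval of length $\tau$. Outside a subset of $\mathcal I$ of measure at most $q\tau$,

$$-\log|f(z)|\le17H+\frac{3H}{\log R}\log\frac{16}{q^2\tau}.$$

*Proof*
Let $z_1,\dots,z_d$ be the zeros of $f$ in $|z|<9/8$, and put

$$g(z,w)=\log\left|\frac{R^2-\bar wz}{R(z-w)}\right|.$$

Dividing $f$ by the corresponding Blaschke factors, we obtain

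$$-\log|f(z)|=u(z)+\sum_ig(z,z_i),$$

where $u$ is non-negative and harmonic in $|z|<9/8$. Evaluation at zero gives $d\le H/\log(8R/9)\le3H/\log R$.

For $|z|\le1$, Harnack's inequality gives $u(z)\le17u(0)$. Moreover,

$$g(z,z_i)-g(0,z_i)=\log\frac{|z_i|\,|1-\bar z_iz/R^2|}{|z-z_i|}\le\log\frac2{|z-z_i|}.$$

Consequently,

$$-\log|f(z)|\le17H+\sum_i\log\frac2{|z-z_i|}.$$

If $d=0$, we are done. For any $w$, the mean of $(2/|z-w|)^{1/2}$ over $\mathcal I$ is at most $4/\sqrt\tau$. By the arithmetic–geometric mean inequality, the same bound holds for the mean of $\prod_i(2/|z-z_i|)^{1/(2d)}$. Markov's inequality now bounds the last sum by $d\log(16/(q^2\tau))$ outside a set of measure at most $q\tau$. □

**Lemma A2**
Let $M$ be uniform in the ball of radius $\eta$ about $M_0$ in a Euclidean space of dimension $N$. Let $M_*$ be any point of the space, let $0<p<1$, and let

$$0<\tau\le\frac{p\,\eta}{2N(\eta+\|M_*-M_0\|)}.$$

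Let $\mathcal B$ be a Borel set. Suppose that, for each point $X$ of the ball, $M_*+z(X-M_*)\in\mathcal B$ for at most a fraction $p/2$ of the values $z\in[1-\tau,1]$. Then $\Pr(M\in\mathcal B)\le p$.

*Proof*
Fix $z\in[1-\tau,1]$. The point $M(z)=M_*+z(M-M_*)$ is uniform in a ball of radius $z\eta$, which contains the ball of radius $\eta(1-p/(2N))$ about $M_0$. On the latter ball, the density of $M(z)$ is at least that of $M$. Also, $M$ belongs to that ball with probability at least $1-p/2$. Hence

$$\Pr(M\in\mathcal B)\le\Pr(M(z)\in\mathcal B)+p/2.$$

Averaging over $z$ and applying Fubini's theorem completes the proof. □
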